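# A Short Convergence Proof for Federated Multi-Objective Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Liu, Liu, Dong and Momma introduced two federated multi-objective algorithms, FMGDA and FSMGDA. Their main theorem gives an $\mathcal O(1/T)$ Pareto-stationary rate for FMGDA on non-convex objectives. We prove it by a dichotomy: either some iterate is already stationary up to the client drift, or every round lowers every objective by a fixed amount. The proof covers the entire range of learning rates and removes the number of objectives from the bound. We also give short proofs of sharper forms of their two strongly convex theorems. Their stochastic non-convex theorem is false with its printed constant, and we prove a corrected version with the same rate.

## 1 Introduction

Multi-objective optimization (MOO) asks for one model that performs well on several possibly conflicting losses:
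$$\min_{x\in\mathbb R^d}\ [f_1(x),\dots,f_S(x)].$$
In the federated framework of Yang et al. [1], the data behind each loss is spread over clients. Each client takes $K$ local gradient steps per objective. The server then moves along the shortest convex combination of the averaged updates.

Local steps distort the gradients, and the server's weights depend on the distorted gradients. Existing proofs handle this by carrying squared errors through a descent inequality and then converting from one stationarity measure to another. This suggests a question:

*Can convergence be proved without accumulating the errors at all?*

For the main theorem of [1], its Theorem 1, it can. Our contributions are as follows.

- **The main theorem.** We prove it using only the triangle and Cauchy–Schwarz inequalities, the smoothness bound, and the optimality of the server's weights. The complete argument is Lemma 1 and the paragraph after it, in Appendix A.
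- **The strongly convex theorems.** We derive both from one distance inequality, with smaller error terms. The deterministic proof also avoids an invalid step in [1].
- **The stochastic non-convex theorem.** Completing one square gives an error term linear in $S$. It also gives the printed constant when $S\ge4$ or $L\eta\le1$. A counterexample shows that the printed constant does not hold in general.

Section 2 discusses earlier work, Section 3 fixes the setting, Section 4 states the results, and Section 5 concludes. The appendices contain the proofs and counterexamples.

**Table 1.** Comparison of the bounds. The symbols $A_T,B_T,\rho,V$ are defined in Section 4.

| Setting | Bound in [1] | Bound proved here |
|---|---|---|
| FMGDA, non-convex | $16A_T+16(1+S^2)\rho^2/\eta$ | $16\max\{A_T,\rho^2\}$ |
| FMGDA, strongly convex | $B_T+(8S^2/\mu+2)\rho^2$ | $B_T+\rho^2/\mu$ |
| FSMGDA, non-convex | $8A_T+(2S^2+4)V$ | $8A_T+(4S+20)V$ |
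| FSMGDA, strongly convex | $B_T+S^2V/\mu+\eta S^2D^2/2$ | $B_T+SV/\mu+\eta D^2/2$ |

## 2 Related work

**1) Multi-objective optimization.** The minimum-norm direction and its common-descent property are classical [2, 3]. Rates for exact gradients appear in [4, 5].

The shortest related proof we know is Chen's analysis of centralized stochastic multi-gradient descent [6]. It applies Young's inequality in the descent step, proves that the stationarity measure is Lipschitz in the gradients, and uses a second quadratic estimate to change measures. It assumes $L\eta\le1/2$ and bounds $\min_\lambda\|\sum_s\lambda_s\nabla f_s\|^2$. The theorem of [1] allows $L\eta$ close to $3/2$ and bounds a larger quantity. Our proof of that theorem needs neither quadratic estimate, and one triangle inequality takes the place of the Lipschitz lemma. Our stochastic non-convex proof is closer to Chen's and merges its two estimates into one.

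It is known that an inexact direction still descends when the error is small relative to the direction. See [7] and [8, Section 2.2] for MOO, and the norm test of [9] for one objective. Our dichotomy rests on this observation. Our strongly convex proof adapts the merit function $\sup_y\min_s[f_s(x)-f_s(y)]$ and its Polyak–Łojasiewicz inequality from Tanabe, Fukuda and Yamashita [5]. Adding such a gap to a squared distance is familiar from accelerated MOO [10].

**2) Federated learning.** The proof of the main theorem in [1] has four stages:

1. Solve a recursion for the squared client drift.
2. Absorb the squared gradient error by Young's inequality.
3. Sum the resulting bounds on the server's direction.
4. Convert to the true gradients, at the cost of a factor $S^2$.

We replace the first stage by the standard path-length bound on drift, which is used in [11] and in the stochastic part of [1]. The dichotomy replaces the other three.

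Among related federated MOO methods, [12] treats each client as an objective, [13] reduces communication, and [14] adds variance reduction. The descent step in [14] is the same as in [6]. The geometric averaging that we use for strongly convex objectives follows [15]. We prove the form we need.

## 3 Federated multi-objective learning

### 3.1 The framework

Objective $s\in\{1,\dots,S\}$ is held by a nonempty set $R_s$ of clients, and
$$f_s=\frac1{|R_s|}\sum_{i\in R_s}f_{s,i}.$$
A point is *Pareto optimal* if no other point improves one objective without worsening another. Such a point is *Pareto stationary*: no direction has negative derivative for all objectives.

### 3.2 The algorithms

Fix $x_0$ and learning rates $\eta,\eta_L>0$. Round $t=0,\dots,T-1$ proceeds as follows.

1. For each $s$ and $i\in R_s$, set $x^{t,0}_{s,i}=x_t$ and $x^{t,k+1}_{s,i}=x^{t,k}_{s,i}-\eta_Lg^{t,k}_{s,i}$ for $0\le k<K$. FMGDA uses $g^{t,k}_{s,i}=\nabla f_{s,i}(x^{t,k}_{s,i})$. FSMGDA uses $g^{t,k}_{s,i}=\nabla f_{s,i}(x^{t,k}_{s,i},\xi^{t,k}_i)$ with a fresh sample.
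2. Let $\Delta^t_s$ be the mean of $g^{t,k}_{s,i}$ over $i\in R_s$ and $0\le k<K$.
3. Choose a probability vector $\lambda^t$ that minimizes the norm of $d_t=\sum_s\lambda^t_s\Delta^t_s$. Set $x_{t+1}=x_t-\eta d_t$.

The convergence metrics of [1] are $\|\bar d_t\|^2$ and $\Delta_Q^t$, where
$$\bar d_t=\sum_s\lambda^t_s\nabla f_s(x_t),\qquad \Delta^t_Q=\sum_s\lambda^t_s[f_s(x_t)-f_s(x_*)],$$
and $x_*$ is any fixed Pareto optimal point.

On two points we follow the proofs in [1] rather than its printed text. Its pseudocode sums the local gradients, but its Lemma 1 averages them. Its smoothness assumption names only $f_s$, but the same lemma applies it to each $f_{s,i}$. Appendix C shows that the main theorem is false under either literal reading. Whether $k$ starts at $0$ or $1$ in Step 2 does not affect the bounds of [1]; see the remark in Appendix B.1.

## 4 Pareto stationary convergence analysis

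Assumptions and theorems are numbered in the same order as in [1].

### 4.1 Pareto stationary convergence of FMGDA

**1) The non-convex setting.**

**Assumption 1.** Every $\nabla f_{s,i}$, and hence every $\nabla f_s$, is $L$-Lipschitz.

**Assumption 2.** At the local iterates, $\|\nabla f_{s,i}(x^{t,k}_{s,i})\|\le G$.

Put $\rho=\eta_LKLG$. For an objective $f_s$ bounded below by $f_s^{\min}$, put
$$A_T=\frac{f_s(x_0)-f_s^{\min}}{\eta T}.$$

**Theorem 1 (main theorem).** *Suppose that Assumptions 1 and 2 hold, $L\eta\le3/2$, and some $f_s$ is bounded below. Then FMGDA satisfies*
$$\min_{0\le t<T}\|\bar d_t\|^2\le16\max\{A_T,\rho^2\}.$$

The hypothesis $\eta\le\frac3{2(1+L)}$ of [1] implies both $L\eta\le3/2$ and $(1+S^2)/\eta>1$. Theorem 1 therefore gives the bound stated there:
$$\min_t\|\bar d_t\|^2\le\frac{16(f_s(x_0)-f_s^{\min})}{\eta T}+\frac{16\eta_L^2K^2L^2G^2(1+S^2)}{\eta}.$$

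**Corollary 1.** *For constant $\eta$ and $\eta_L=\mathcal O(T^{-1/2})$, the rate is $\mathcal O(1/T)$.*

The same rate holds for the average over rounds, as shown in Appendix B.1.

**2) The strongly convex setting.**

**Assumption 3.** Every $f_s$ is $\mu$-strongly convex.

A strongly convex function cannot have bounded gradients on all of $\mathbb R^d$. This is why we impose gradient bounds only at the iterates.

Draw an independent output index $\tau\in\{0,\dots,T-1\}$ with probabilities proportional to $(1-\mu\eta/2)^{1-t}$. Put
$$B_T=\mu\|x_0-x_*\|^2e^{-\eta\mu T/2}.$$

**Theorem 2.** *Under Assumptions 1–3, if $\frac1{\mu T}\le\eta\le\frac1{2L+\mu}$, then FMGDA satisfies*
$$\mathbb E[\Delta_Q^\tau]\le B_T+\rho^2/\mu.$$

**Corollary 2.** *If $\eta_L=\mathcal O(e^{-\eta\mu T/4})$, the rate is $\mathcal O(e^{-\eta\mu T/2})$.*

The proof in [1] infers an upper bound on $|f_s(x_t)-f_s(x_{t+1})|$ from a lower bound on the decrease. That inference is invalid, and our proof does not use it.

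### 4.2 Pareto stationary convergence of FSMGDA

**1) The non-convex setting.**

**Assumption 4.** For all $s,i,x,y$ and independent samples $\xi,\xi'$,
$$\mathbb E\|\nabla f_{s,i}(x,\xi)-\nabla f_{s,i}(y,\xi')\|^2\le\alpha\|x-y\|^2+\beta\sigma^2.$$

**Assumption 5.** $\mathbb E[\nabla f_{s,i}(x,\xi)]=\nabla f_{s,i}(x)$.

**Assumption 6.** $\mathbb E\|g^{t,k}_{s,i}\|^2\le D^2$.

Put $V=\alpha\eta_L^2K^2D^2+\beta\sigma^2$.

**Theorem 3.** *Suppose that Assumptions 4–6 hold, some $f_s$ is bounded below and has an $L$-Lipschitz gradient, and $L\eta\le3/2$. Then FSMGDA satisfies*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\bar d_t\|^2\le8A_T+(4S+20)V.$$
*If $S\ge4$ or $L\eta\le1$, this also holds with the constant $2S^2+4$ of [1] in place of $4S+20$.*

The derivation of $2S^2+4$ in [1] drops a factor $1/\eta$. Example 2 in Appendix C shows that this constant can fail when $S=1$ and $L\eta=1.47$. The rate is unaffected.

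**Corollary 3.** *If $\eta=\Theta(T^{-1/2})$, $\eta_L=\mathcal O(T^{-1/4})$ and $\beta=\mathcal O(\eta)$, the rate is $\mathcal O(T^{-1/2})$.*

**2) The strongly convex setting.**

**Theorem 4.** *Under Assumptions 3–6, if $\frac1{\mu T}\le\eta<\frac2\mu$, then FSMGDA satisfies*
$$\mathbb E[\Delta_Q^\tau]\le B_T+\frac{SV}\mu+\frac{\eta D^2}2.$$

The lower limit on $\eta$ makes explicit the condition $\eta=\Omega(1/(\mu T))$ of [1]. The upper limit says that the output weights are positive. Assumption 4 is missing from the list in [1], but its constants appear in the bound there.

**Corollary 4.** *If $\eta=2\log T/(\mu T)$, $\eta_L=\mathcal O(T^{-1/2})$ and $\beta=\mathcal O(\eta)$, the rate is $\mathcal O(\log T/T)$.*

## 5 Conclusion and discussions

Client drift matters to FMGDA only once the stationarity measure is as small as the drift itself. Until then, each round is an ordinary common descent step. This explains why the deterministic bounds need not depend on $S$.

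Two limitations concern the stochastic results. We neither prove nor refute the printed constant of Theorem 3 when $S\in\{2,3\}$ and $L\eta>1$. Also, Corollaries 3 and 4 inherit from [1] the condition $\beta=\mathcal O(\eta)$, which forces the sampling variance to shrink with $T$, as noted in [13].

## Appendix A. Proofs for FMGDA

Write $e^t_s=\Delta^t_s-\nabla f_s(x_t)$ and $\bar e_t=\sum_s\lambda^t_se^t_s$, so that $d_t=\bar d_t+\bar e_t$.

**Lemma 1.** *For FMGDA under Assumptions 1 and 2,*
$$\|e^t_s\|\le\rho/2,\qquad\|\bar e_t\|\le\rho/2.\tag{1}$$
*For either algorithm, if $\nabla f_s$ is $L$-Lipschitz, then*
$$f_s(x_t)-f_s(x_{t+1})\ge\eta\Big[\big(1-\tfrac{L\eta}2\big)\|d_t\|^2-\langle e^t_s,d_t\rangle\Big].\tag{2}$$

*Proof.* After $k$ local steps, a client is within $k\eta_LG$ of $x_t$, so its gradient has changed by at most $k\eta_LLG$. The mean of $k$ is less than $K/2$, so averaging gives (1).

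The vector $d_t$ is the projection of the origin onto the convex hull of the $\Delta^t_s$. Hence $\langle\Delta^t_s,d_t\rangle\ge\|d_t\|^2$. Inserting this into the smoothness bound
$$f_s(x_t)-f_s(x_{t+1})\ge\eta\langle\Delta^t_s-e^t_s,d_t\rangle-\tfrac{L\eta^2}2\|d_t\|^2$$
gives (2). ∎

### A.1 Non-convex functions

**Proof of Theorem 1.** Let $m=\min_t\|\bar d_t\|$. If $m\le4\rho$, we are done. Otherwise the errors in (1) are at most $m/8$, so $\|d_t\|\ge7m/8$ in every round. Since $1-L\eta/2\ge1/4$, inequality (2) gives
$$f_s(x_t)-f_s(x_{t+1})\ge\eta\|d_t\|\Big(\frac{\|d_t\|}4-\frac m8\Big)\ge\eta\cdot\frac{7m}8\cdot\frac{3m}{32}\ge\frac{\eta m^2}{16}.$$
The total decrease over $T$ rounds is at most $f_s(x_0)-f_s^{\min}$. Hence $m^2\le16A_T$. ∎

### A.2 Strongly convex functions

Let $q=1-\mu\eta/2$ and $a_t=\|x_t-x_*\|^2/(2\eta)$. For either algorithm and every $y$, strong convexity gives
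$$\sum_s\lambda^t_s[f_s(x_t)-f_s(y)]\le\langle\bar d_t,x_t-y\rangle-\tfrac\mu2\|x_t-y\|^2.\tag{3}$$
Take $y=x_*$ and write $\bar d_t=d_t-\bar e_t$. We have
$$\langle d_t,x_t-x_*\rangle=a_t-a_{t+1}+\tfrac\eta2\|d_t\|^2,\qquad-\langle\bar e_t,x_t-x_*\rangle\le\tfrac1\mu\|\bar e_t\|^2+\tfrac\mu4\|x_t-x_*\|^2.$$
Therefore
$$\Delta^t_Q\le qa_t-a_{t+1}+\tfrac\eta2\|d_t\|^2+\tfrac1\mu\|\bar e_t\|^2.\tag{4}$$

**Lemma 2.** *Let $\frac1{\mu T}\le\eta<\frac2\mu$. Suppose that real numbers satisfy $z_t\le q\Phi_t-\Phi_{t+1}+\delta$ for $0\le t<T$, with $\Phi_T\ge0$ and $\Phi_0\le\frac32a_0$. Then $\mathbb E[z_\tau]\le B_T+\delta$.*

*Proof.* We have $\Pr(\tau=t)=(1-q)q^{T-1-t}/(1-q^T)$, so the weighted sum telescopes:
$$\mathbb E[z_\tau]-\delta\le\frac{(1-q)(q^T\Phi_0-\Phi_T)}{1-q^T}\le\frac38\,\mu\|x_0-x_*\|^2\frac{q^T}{1-q^T}.$$
Now use $q^T\le e^{-\eta\mu T/2}\le e^{-1/2}<5/8$. ∎

**Proof of Theorem 2.** Let $\varepsilon=\rho/2$ be the error bound in (1). We cancel the term $\frac\eta2\|d_t\|^2$ in (4) using
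$$u_t=\min_s\,[f_s(x_t)-f_s(x_T)].$$
Write $r=\|d_t\|$. The condition on $\eta$ gives $1-L\eta/2\ge(3+\mu\eta)/4$. Since (2) holds for every $s$,
$$u_t-u_{t+1}\ge\tfrac\eta4\big[(3+\mu\eta)r^2-4\varepsilon r\big].$$
By (3) with $y=x_T$, we also have $u_t\le\|\bar d_t\|^2/(2\mu)\le(r+\varepsilon)^2/(2\mu)$. Combining the two bounds,
$$qu_t-u_{t+1}\ge\tfrac\eta2r^2+\tfrac\eta4\big[\mu\eta r^2-6\varepsilon r-\varepsilon^2\big]\ge\tfrac\eta2r^2-\frac{5\varepsilon^2}{2\mu}.$$
The last step uses $\mu\eta r^2-6\varepsilon r\ge-9\varepsilon^2/(\mu\eta)$ and $\eta\le1/\mu$. With $\Phi_t=a_t+u_t$, inequality (4) becomes
$$\Delta^t_Q\le q\Phi_t-\Phi_{t+1}+\frac{7\varepsilon^2}{2\mu}.\tag{5}$$

It remains to check the endpoints. Clearly $\Phi_T=a_T\ge0$. Since $x_*$ is Pareto stationary, some $s$ satisfies $\langle\nabla f_s(x_*),x_0-x_T\rangle\le0$. For this $s$, smoothness and convexity at $x_*$ give
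$$u_0\le f_s(x_0)-f_s(x_T)\le\langle\nabla f_s(x_*),x_0-x_T\rangle+\tfrac L2\|x_0-x_*\|^2\le L\eta\,a_0\le\tfrac12a_0.$$
Lemma 2 now applies to (5), and $7\varepsilon^2/2\le\rho^2$. ∎

## Appendix B. Proofs for FSMGDA

**Lemma 3.** *Under Assumptions 4–6, $\mathbb E\|e^t_s\|^2\le V$ for all $s$ and $t$.*

*Proof.* Apply Jensen's inequality to the second sample in Assumption 4. By Assumption 5, for fixed $x$ and $y$,
$$\mathbb E\|\nabla f_{s,i}(x,\xi)-\nabla f_{s,i}(y)\|^2\le\alpha\|x-y\|^2+\beta\sigma^2.$$
Use this conditionally on the past, with $x=x^{t,k}_{s,i}$ and $y=x_t$. Assumption 6 gives $\mathbb E\|x^{t,k}_{s,i}-x_t\|^2\le k^2\eta_L^2D^2$, so $\mathbb E\|g^{t,k}_{s,i}-\nabla f_{s,i}(x_t)\|^2\le V$. Average over $i$ and $k$, using convexity of the squared norm. ∎

### B.1 Non-convex functions

**Proof of Theorem 3.** Let $c=7-4L\eta\ge1$. By (2) and $\bar d_t=d_t-\bar e_t$, on every sample path,
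$$\begin{aligned}
\|\bar d_t\|^2-\tfrac8\eta[f_s(x_t)-f_s(x_{t+1})]
&\le\|\bar e_t\|^2+2\langle4e^t_s-\bar e_t,d_t\rangle-c\|d_t\|^2\\
&\le\|\bar e_t\|^2+\tfrac1c\|4e^t_s-\bar e_t\|^2.
\end{aligned}$$
The last expression is convex in $\bar e_t$, which is a convex combination of the $e^t_j$. It is therefore at most
$$P_t=\max_j\Big\{\|e^t_j\|^2+\tfrac1c\|4e^t_s-e^t_j\|^2\Big\}.$$
Summing over rounds gives
$$\frac1T\sum_t\|\bar d_t\|^2\le8A_T+\frac1T\sum_tP_t.\tag{6}$$

The term $j=s$ in $P_t$ equals $(1+9/c)\|e^t_s\|^2$. For $j\ne s$, use $\|4v-w\|^2\le24\|v\|^2+3\|w\|^2$. Since $c\ge1$,
$$P_t\le24\|e^t_s\|^2+4\sum_{j\ne s}\|e^t_j\|^2.$$
Lemma 3 gives $\mathbb E[P_t]\le(4S+20)V$, which is at most $(2S^2+4)V$ when $S\ge4$.

If $L\eta\le1$, then $c\ge3$, and the coefficients $24$ and $4$ improve to $8$ and $2$. For $S\ge2$ this gives $\mathbb E[P_t]\le(2S+6)V\le(2S^2+4)V$. For $S=1$, only the term $j=s$ occurs, so $\mathbb E[P_t]\le4V$. ∎

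**Remark (averages and indexing).** Inequality (6) also holds for FMGDA. If all errors have norm at most $\varepsilon$, then $P_t\le26\varepsilon^2$, and $P_t\le10\varepsilon^2$ when $S=1$. Taking $\varepsilon=\rho/2$ proves Corollary 1 for the average over rounds.

If Step 2 instead collects the gradients at $k=1,\dots,K$, then (1) holds with $\varepsilon=\rho$. The main bound of [1] follows from (6), because $16(1+S^2)/\eta$ exceeds $21$ for $S=1$ and $53$ for $S\ge2$. Its strongly convex bound follows from (5), because $7/2<8S^2$. Lemma 3 is unchanged, with a fresh sample at each local iterate.

### B.2 Strongly convex functions

**Proof of Theorem 4.** Minimality of $d_t$ and Assumption 6 give $\mathbb E\|d_t\|^2\le\mathbb E\|\Delta^t_1\|^2\le D^2$. In particular, every $\mathbb E[a_t]$ is finite. Lemma 3 gives $\mathbb E\|\bar e_t\|^2\le\sum_s\mathbb E\|e^t_s\|^2\le SV$. Take expectations in (4), and apply Lemma 2 with $z_t=\mathbb E[\Delta_Q^t]$ and $\Phi_t=\mathbb E[a_t]$. ∎

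## Appendix C. Counterexamples to the literal statements

These examples are not used in the proofs. Both have $S=d=1$ and exact gradients.

**Example 1 (the local gradients must be averaged).** Take one client, with $f'(x)$ equal to $x$ clipped to $[-1,1]$. Then $L=G=1$ and $f$ is bounded below. Let $x_0=2$, $\eta=1/2$, $K=8$ and $\eta_L\le1/8$.

If the local gradients are summed, then $x_t$ alternates between $2$ and $-2$, so $|\bar d_t|=1$ for all $t$. The bound in Theorem 1 of [1] tends to $0$ as $T\to\infty$ and $\eta_L\to0$.

**Example 2 (a smooth average is not enough).** Take $100$ clients, $K=100$, $L=49$ and $\eta=\frac3{2(1+L)}=0.03$. Let $f'(x)$ be $49x$ clipped to $[-2.5,2.5]$, and set
$$x_0=\tfrac\eta2(2.5+0.99^2)=0.0522015.$$
Then $f$ is bounded below, and $f'=\pm2.5$ on the open intervals $I_\pm$ of radius $10^{-3}$ around $\pm x_0$.

Choose distinct $c_i\in[-0.01,0.01]$ with sum zero. For all small $\eta_L$, the points
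$$y^\pm_{i,k}=\pm x_0-\eta_L\big[\pm(3.49k-0.99)+kc_i\big],\qquad1\le k<K,$$
are distinct and lie in $I_\pm\setminus\{\pm x_0\}$. Let $\theta_i$ be a sum of tent functions of height $\pm1$ centered at the $y^\pm_{i,k}$. Choose all the tents to have disjoint supports inside $I_\pm\setminus\{\pm x_0\}$. Define the clients' losses by $f_i(0)=f(0)$ and
$$f_i'=f'+c_i+\psi_i,\qquad\psi_i=\theta_i-\frac1{100}\sum_j\theta_j.$$
Their mean is $f$, and $|f_i'|\le4$.

Starting from $\pm x_0$, client $i$ visits the points $y^\pm_{i,k}$. Its first gradient is $\pm2.5+c_i$, and its other $99$ gradients are $\pm3.49+c_i$. Hence $d_t=\pm(2.5+0.99^2)$ and $x_{t+1}=-x_t$. So $|\bar d_t|^2=6.25$ in every round, however small $\eta_L$ is. Theorem 1 of [1] therefore fails if only the mean loss is assumed $L$-smooth.

The same example refutes the constant in Theorem 3 of [1], whose statement and proof do not require $L$-smooth clients. Each $\psi_i$ vanishes on $[-0.05,0.05]$ and has oscillation at most $1$ on each half-line. Thus $|\psi_i(x)-\psi_i(y)|\le1+10|x-y|$, and
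$$|f_i'(x)-f_i'(y)|^2\le(1+59|x-y|)^2\le1.01+101\cdot59^2\,|x-y|^2.$$
Assumptions 4–6 hold with $\beta\sigma^2=1.01$, $\alpha=101\cdot59^2$ and $D=4$, independently of $\eta_L$. As $T\to\infty$ and $\eta_L\to0$, the printed bound $8A_T+6V$ tends to $6.06$, which is less than $6.25$.
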